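# A SHARP THRESHOLD FOR THE ITERATIVE SOLUTION OF ACCRETIVE HAMMERSTEIN EQUATIONS IN $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $u+KFu=w$, where $F$ and $K$ are $m$-accretive maps on a real Banach space $X$, with accretivity constants $\alpha,\beta\ge0$. We introduce a constant $\kappa(X)$ which, in dimension at least three, vanishes only for Hilbert spaces. The equation has exactly one solution if $\alpha\beta>\kappa(X)$, while existence and uniqueness can both fail if $\alpha\beta<\kappa(X)$. Suppose that $X$ is uniformly convex and uniformly smooth, the maps are everywhere defined, $\alpha>0$ and $\alpha\beta\ge\kappa(X)$. Then an explicit inertial algorithm converges strongly whenever a solution exists, with no Lipschitz or boundedness assumption. In $\ell_p$ and $L_p(\Omega)$, $1<p<\infty$, $p\ne2$, we compute $\kappa$ and prove that no measurable method can go below this threshold. More precisely, if $\alpha\beta<\kappa$, there are a Lipschitz map $F$ and a bounded linear map $K$ such that every method depending measurably on $w$ fails to converge, even weakly, to the solution for some $w$ for which the solution exists and is unique.

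*Key words and phrases.* Accretive maps, Hammerstein equations, strong convergence, impossibility of approximation.

*2020 Mathematics Subject Classification.* Primary: 47H30, 47J25. Secondary: 47H06, 46C15, 03E15.

## 1. Introduction

Throughout, $X$ is a real Banach space of dimension at least two, and
$$Jx=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is its normalized duality map. A possibly multivalued map $A$ in $X$ is *accretive with constant* $c\ge0$ if, whenever $y_i\in Ax_i$ for $i=1,2$, some $j\in J(x_1-x_2)$ satisfies
$$\langle y_1-y_2,j\rangle\ge c\|x_1-x_2\|^2 .$$
One says *accretive* when $c=0$ and *strongly accretive* when $c>0$. An accretive map is *$m$-accretive* if $I+\lambda A$ is onto for all $\lambda>0$. We write $\mathcal A_c$ for the class of $m$-accretive maps with constant $c$. In a Hilbert space, accretivity is monotonicity.

Browder [3] showed that $u+Au=w$ is solvable for every locally Lipschitz accretive map $A:X\to X$. We consider the more general *Hammerstein equation*
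$$u+KFu=w. \tag{1.1}$$
For multivalued maps, (1.1) means that $w-u\in Kv$ for some $v\in Fu$. Its model is the integral equation
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=w(x), \tag{1.2}$$
where, as everywhere below, $\Omega\subset\mathbb R^d$ has positive Lebesgue measure.

The product $KF$ need not be accretive. Chidume and Zegeye [8, 9] therefore worked with the coupled map $(u,v)\mapsto(Fu-v,Kv+u)$, which is monotone when $F$ and $K$ are monotone maps in a Hilbert space. This gives strongly convergent explicit algorithms for bounded monotone maps [9] and for Lipschitz monotone maps (Ofoedu and Onyi [17]). With the aim of removing these restrictions, Nnakwe, Izuchukwu and Ifebude [16] studied, for $w=0$, the inertial algorithm
$$\begin{cases}y_n=u_n+\gamma_n(u_n-u_{n-1}),\qquad z_n=v_n+\gamma_n(v_n-v_{n-1}),\\ u_{n+1}=y_n-\xi_n(Fy_n-z_n+\theta_ny_n),\\ v_{n+1}=z_n-\xi_n(Kz_n+y_n+\theta_nz_n).\end{cases}\tag{1.3}$$
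Their motivation comes from accretive maps in Banach spaces, but their theorem concerns Hilbert spaces.

Coupled algorithms for accretive maps in Banach spaces are studied in [6, 7, 8, 19]; see also [5]. These works give sufficient conditions, such as strong accretivity with constants that are large in relation to the smoothness of the space. This raises two questions. Does some algorithm solve (1.1) for all accretive maps in $L_p$? If not, exactly how much strong accretivity is needed? We answer both. Put
$$M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.$$

**Theorem 1.1.** *Let $X=\ell_p$ or $L_p(\Omega)$, where $1<p<\infty$ and $p\ne2$, and let $\alpha,\beta\ge0$. The following are equivalent.*

(a) *$\alpha\beta\ge M_p^2$.*

(b) *For all everywhere defined $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$, the explicit Algorithm (3.4) converges strongly to a solution of (1.1) whenever one exists.*

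(c) *For every Lipschitz $F\in\mathcal A_\alpha$ and every bounded linear $K\in\mathcal A_\beta$, there are Borel maps $S_n:X\to X$ such that $S_n(w)$ converges weakly to the solution whenever (1.1) has exactly one solution.*

In $L_4$, for example, the threshold is $\alpha\beta=1/8$. The maps $S_n$ in (c) may be designed with complete knowledge of $F$ and $K$. Thus the failure below the threshold cannot be repaired by inertia, implicit steps, line searches or Galerkin approximation.

The positive results extend beyond $L_p$, with $M_p^2$ replaced by a geometric constant $\kappa(X)$. This constant is the threshold for unique solvability in every Banach space (Theorem 3.1), which leads to a characterization of Hilbert spaces. To reach it, we work with $K+F^{-1}$ in place of the coupled map and give the two variables different step lengths. The algorithm never evaluates $F^{-1}$.

Several ingredients come from earlier work. The constant $\kappa(X)$ is a multiplicative relative of the *skewness* of Fitzpatrick and Reznick [11], which equals $2M_p$ for $L_p$. Iterative regularization goes back to Bruck [4], and two step lengths are familiar from stochastic approximation [2]. The question of what limits of algorithms can compute is studied systematically in [1]. To our knowledge, neither the threshold nor the impossibility theorem was known for (1.1).

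## 2. Preliminaries

Lipschitz maps are understood to be single-valued and everywhere defined.

**Definition 2.1.** We set
$$\kappa(X)=\sup\{-\langle y,x^*\rangle\langle x,y^*\rangle:\ \|x\|=\|y\|=1,\ x^*\in Jx,\ y^*\in Jy\}.$$

Then $0\le\kappa(X)\le1$, and by homogeneity
$$-\langle y,x^*\rangle\langle x,y^*\rangle\le\kappa(X)\|x\|^2\|y\|^2\qquad(x,y\in X,\ x^*\in Jx,\ y^*\in Jy). \tag{2.1}$$

**Definition 2.2.** A *method* on a separable space $X$ consists of a probability space $(\Lambda,P)$ and jointly measurable maps $S_n:X\times\Lambda\to X$, where $X$ carries its Borel $\sigma$-algebra. The point $S_n(w,\omega)$ is the $n$-th approximation for the right-hand side $w$. Deterministic methods correspond to a one-point space $\Lambda$.

The first lemma is standard.

**Lemma 2.1.** (i) *If $A\in\mathcal A_c$ and $c>0$, then $A^{-1}$ is Lipschitz with constant $1/c$.*

(ii) *If $A$ is $m$-accretive, $G$ is Lipschitz and $A+G$ is accretive, then $A+G$ is $m$-accretive. In particular, Lipschitz accretive maps are $m$-accretive.*

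*Proof.* In (i), the Lipschitz estimate is immediate, and $A$ is onto because $x\mapsto(I+A)^{-1}(x+y)$ is a strict contraction for each $y$. In (ii), the map $x\mapsto(I+\lambda A)^{-1}(y-\lambda Gx)$ is a strict contraction for small $\lambda$. For an accretive map, the range condition for one $\lambda>0$ implies it for all $\lambda>0$. □

**Lemma 2.2** ([18]). *Let $X$ be uniformly smooth and let $B$ be $m$-accretive with $B^{-1}0\ne\emptyset$. Then $(I+tB)^{-1}0$ converges strongly to a zero of $B$ as $t\to\infty$.*

**Lemma 2.3** ([10]). *In a uniformly smooth space, an accretive map is locally bounded at the interior points of its domain.*

Recall that $x$ is *Birkhoff orthogonal* to $y$ if $\|x+ty\|\ge\|x\|$ for all real $t$. Equivalently, $\langle y,x^*\rangle=0$ for some $x^*\in Jx$.

**Lemma 2.4** ([12]). *If $\dim X\ge3$ and Birkhoff orthogonality is symmetric, then $X$ is a Hilbert space.*

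Let $\mathbb S$ be the set of finite sequences of natural numbers. A *tree* is a nonempty subset of $\mathbb S$ closed under initial segments. The trees form a compact subset $\mathcal T$ of $\{0,1\}^{\mathbb S}$. A *branch* of $T$ is a sequence $\sigma\in\mathbb N^{\mathbb N}$ all of whose initial segments $\sigma|k$ belong to $T$. The next fact is classical (see [13, Section 35]); we recall its proof.

**Lemma 2.5.** *If a Borel set $\mathcal B\subset\mathcal T$ contains every tree with exactly one branch, then it contains a tree with no branch.*

*Proof.* Suppose not, and let $\mathcal B$ be of Borel class $\mathbf\Sigma^0_\nu$. Choose a Borel set $E\subset\{0,1\}^{\mathbb N}$ which is not of this class [13, Theorem 22.4]. There are a closed set $C\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:C\to E$ [13, Theorem 13.7]. The tree
$$T(a)=\{\sigma|k:\ \sigma\in C,\ k\ge0,\ \pi(\sigma)|k=a|k\}$$
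depends continuously on $a\in\{0,1\}^{\mathbb N}$, and its set of branches is $\pi^{-1}(a)$. Hence $E=\{a:T(a)\in\mathcal B\}$ is of class $\mathbf\Sigma^0_\nu$, a contradiction. □

## 3. Main Results

### 3.1. The threshold for solvability

**Lemma 3.1.** (i) *If $\dim X\ge3$, then $\kappa(X)=0$ if and only if $X$ is a Hilbert space.*

(ii) *If $1<p<\infty$ and $X$ is an $L_p$-space of dimension at least two, then $\kappa(X)=M_p^2$.*

*Proof.* (i) In a Hilbert space, the expression in Definition 2.1 is $-\langle x,y\rangle^2\le0$.

Otherwise, by Lemma 2.4 and a change of the sign of $x$ if necessary, there are $x,y$, $x^*\in Jx$ and $s>0$ with $\langle y,x^*\rangle=0$ and $\|y+sx\|<\|y\|$. For small $t\in(0,s)$, the vector $y'=y+tx$ satisfies $\|y'+(s-t)x\|<\|y'\|$. Hence $\langle x,j\rangle<0$ for $j\in Jy'$, while $\langle y',x^*\rangle>0$. So $\kappa(X)>0$.

(ii) This is essentially the computation of skewness in [11]. For unit vectors $x,y$, put $a=\langle y,Jx\rangle$ and $b=-\langle x,Jy\rangle$. Then
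$$|a+b|\le\int\big||x|^{p-1}|y|-|x||y|^{p-1}\big|\le M_p\int(|x|^p+|y|^p)=2M_p,$$
so $ab\le M_p^2$. The space $X$ contains $\ell_p^2$ isometrically. There, equality holds for the normalizations of $(1,t)$ and $(t,-1)$, where $t$ attains the maximum defining $M_p$. □

The next lemma measures how much accretivity can be lost by inversion.

**Lemma 3.2.** *Let $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$, where $\alpha>0$ and $c:=\beta-\kappa(X)/\alpha\ge0$. Put $G=F^{-1}$. Then $K+G\in\mathcal A_c$, and the solutions of (1.1) are the points $Gv$ with $w\in(K+G)v$.*

*Proof.* Let $y=v_1-v_2$ and $x=Gv_1-Gv_2$. Some $x^*\in Jx$ satisfies $\langle y,x^*\rangle\ge\alpha\|x\|^2$. If $y^*\in Jy$ and $\langle x,y^*\rangle<0$, then (2.1) gives
$$-\alpha\|x\|^2\langle x,y^*\rangle\le\kappa(X)\|x\|^2\|y\|^2.$$
Therefore
$$\langle Gv_1-Gv_2,y^*\rangle\ge-\frac{\kappa(X)}{\alpha}\|v_1-v_2\|^2\quad\text{for every }y^*\in J(v_1-v_2).$$
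It follows that $K+G$ is accretive with constant $c$. It is $m$-accretive by Lemma 2.1. The last assertion restates (1.1). □

**Lemma 3.3.** *Let $\alpha,\beta\ge0$ and $\alpha\beta<\kappa(X)$. There are $\alpha'>\alpha$, $\beta'>\beta$, $t>0$ and rank-one operators $R_1,R_2$ with $\|R_1\|\le1-t\alpha'$ and $\|R_2\|\le1-t\beta'$ such that, for*
$$F_0=t^{-1}(I-R_1),\qquad K_0=t^{-1}(I-R_2),$$
*the operator $I+K_0F_0$ is nonzero and not injective. In particular, $F_0\in\mathcal A_{\alpha'}$ and $K_0\in\mathcal A_{\beta'}$.*

*Proof.* Choose unit vectors $x,y$ and $x^*\in Jx$, $y^*\in Jy$ such that $a=\langle y,x^*\rangle$ and $b=-\langle x,y^*\rangle$ satisfy $ab>\alpha\beta$. Changing the signs of $y$ and $y^*$, we may assume $a,b>0$. Choose $c>0$, $\alpha'$ and $\beta'$ with
$$\alpha<\alpha'<ca,\qquad \beta<\beta'<b/c.$$

For $s>0$, put $x_s=x+sy$ and $y_s=y-sx$. Then $\|x_s\|\ge1+sa$. For $0<t\le s$ we have $x_s-ty=(1-t/s)x_s+(t/s)x$, and so $\|x_s-ty\|\le\|x_s\|-ta$. In the same way, $\|y_s+tx\|\le\|y_s\|-tb$. Consequently,
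$$\|x_s-ty_s\|\le\|x_s\|-t(a-s),\qquad\|y_s+tx_s\|\le\|y_s\|-t(b-s).$$

Fix $s$ so small that $c(a-s)\ge\alpha'(1+s)$ and $b-s\ge c\beta'(1+s)$. Put $e=x_s$ and $g=cy_s$. For all sufficiently small $t>0$,
$$0<\|e-tg\|\le(1-t\alpha')\|e\|,\qquad0<\|g+te\|\le(1-t\beta')\|g\|.$$
Fix such a $t<\beta'$. The Hahn–Banach theorem provides rank-one operators with the required norms such that $R_1e=e-tg$ and $R_2g=g+te$. The norm bounds give the stated accretivity constants.

We have $F_0e=g$ and $K_0g=-e$, so $(I+K_0F_0)e=0$. For $0\ne z\in\ker R_1$ we have $\|K_0F_0z\|\ge(\beta'/t)\|z\|>\|z\|$, so $I+K_0F_0\ne0$. □

**Theorem 3.1.** *Let $X$ be any real Banach space of dimension at least two, and let $\alpha,\beta\ge0$.*

(i) *If $\alpha\beta>\kappa(X)$, $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$, then (1.1) has exactly one solution $u(w)$ for each $w$, and*
$$\|u(w_1)-u(w_2)\|\le\frac{\|w_1-w_2\|}{\alpha\beta-\kappa(X)}.$$

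(ii) *If, in addition, $F$ and $K$ are Lipschitz, then for all sufficiently small $\mu>0$ the iteration*
$$u_{n+1}=u_n-\mu(Fu_n-v_n),\qquad v_{n+1}=v_n-\mu^2(Kv_n+u_n-w)$$
*converges geometrically to $(u(w),Fu(w))$ from every starting point. The admissible $\mu$, and the rate for each $\mu$, depend only on $\alpha,\beta,\kappa(X)$ and the Lipschitz constants.*

(iii) *If $\alpha\beta<\kappa(X)$, there are bounded linear $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$ for which $I+KF$ is neither injective nor surjective.*

*Proof.* (i) By Lemmas 2.1 and 3.2, $u(w)=G(K+G)^{-1}w$. This map has Lipschitz constant $1/(\alpha c)$, where $c=\beta-\kappa(X)/\alpha$.

(ii) Let $A$ be $L$-Lipschitz and accretive with constant $a>0$. If $A\bar x=0$ and $x'=x-\lambda Ax$, then
$$(1+\lambda a)\|x'-\bar x\|\le\|x'-\bar x+\lambda Ax'\|=\|x-\bar x+\lambda(Ax'-Ax)\|\le(1+\lambda^2L^2)\|x-\bar x\|.$$
Thus $\|x'-\bar x\|\le(1-\lambda a/2)\|x-\bar x\|$ for small $\lambda$.

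Apply this to $F-v_n$ and to $B=K+G-w$. Let $L$ be a common Lipschitz constant and let $v^*$ be the zero of $B$. For $e_n=\|u_n-Gv_n\|$ and $d_n=\|v_n-v^*\|$ we obtain
$$d_{n+1}\le\Big(1-\frac{c\mu^2}2\Big)d_n+\mu^2e_n,\qquad e_{n+1}\le\Big(1-\frac{\alpha\mu}2\Big)e_n+\frac{\mu^2}\alpha(Ld_n+e_n).$$
With $r=\alpha c/(4L)$ and $\mu$ small, it follows that $d_{n+1}+re_{n+1}\le(1-c\mu^2/4)(d_n+re_n)$.

(iii) The operator $I+K_0F_0$ of Lemma 3.3 is a finite-rank perturbation of $(1+t^{-2})I$. It is not injective, so by the Fredholm alternative it is not surjective. □

Together with Lemma 3.1, this gives the following.

**Corollary 3.1.** *A real Banach space of dimension at least three is a Hilbert space if and only if (1.1) is solvable for all $w$ and all Lipschitz strongly accretive maps $F$ and $K$.*

### 3.2. Strong convergence at and above the threshold

In this subsection $X$ is uniformly convex and uniformly smooth, with modulus of smoothness $\rho_X$. Fix a continuous nondecreasing function $\psi:(0,1]\to(0,1]$ such that
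$$2\rho_X(\tau)\le s\tau\quad\text{whenever }0\le\tau\le\psi(s).$$
In $L_p$-spaces one can take $\psi(s)=(s/2)^{1/(p-1)}$ for $p\le2$ and $\psi(s)=s/(p-1)$ for $p\ge2$. For $g\in X$ and $0<\varepsilon\le1$, define the step length
$$h(g,\varepsilon)=s\psi(s),\qquad s=\frac{\varepsilon}{1+\|g\|}. \tag{3.1}$$
Note that $h(g,\varepsilon)\le\varepsilon$ and $h(g,\varepsilon)\|g\|\le\varepsilon\psi(s)\le\varepsilon$.

**Lemma 3.4.** *Suppose that*
$$0<\varepsilon\le1,\qquad0\le\lambda\le h(g,\varepsilon),\qquad\|x'-(x-\lambda g)\|\le\lambda\varepsilon. \tag{3.2}$$
*If $c,d\ge0$ and $\langle g,J(x-\bar x)\rangle\ge c\|x-\bar x\|^2-d\|x-\bar x\|$, then*
$$\|x'-\bar x\|\le\max\{3\varepsilon,\ (1-\lambda c)\|x-\bar x\|+\lambda(d+2\varepsilon)\}.$$

*Proof.* We may take $\bar x=0$. If $\|x\|\le\varepsilon$, then $\|x'\|\le3\varepsilon$. Otherwise $\tau=\lambda\|g\|/\|x\|\le\psi(s)$, with $s$ as in (3.1), and
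$$\|x-\lambda g\|+\|x+\lambda g\|\le2\|x\|(1+\rho_X(\tau))\le2\|x\|+\lambda\varepsilon.$$
Testing against $Jx$ gives $\|x+\lambda g\|\ge\|x\|+\lambda(c\|x\|-d)$. The assertion follows. □

The next lemma replaces boundedness of the maps. It adapts the classical principle that a sequence which is Fejér monotone with respect to a ball converges strongly (compare [15]).

**Lemma 3.5.** *Let $A$ be accretive with $D(A)=X$. Let $\{x_n\}$ and $\{r_n\}$ be bounded, let $g_n\in Ax_n+r_n$, and suppose that (3.2) holds for $(x,x',g,\lambda,\varepsilon)=(x_n,x_{n+1},g_n,\lambda_n,\varepsilon_n)$ for every $n$. If $\sum\lambda_n<\infty$, then $\{g_n\}$ is bounded.*

*Proof.* After a translation, we may assume that $\|x_n\|\ge5$ for all $n$. By Lemma 2.3, $A$ is bounded on a ball $\|x\|\le\eta$, where $0<\eta\le1$. By accretivity, there is $d$ such that
$$\langle g_n,J(x_n-x)\rangle\ge-d\|x_n-x\|$$
for all $n$ and all $x$ in this ball. Since $\|x_{n+1}-x\|\ge4>3\varepsilon_n$, Lemma 3.4 gives
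$$\|x_k-x\|\le\|x_n-x\|+\tau_n\qquad(k\ge n,\ \|x\|\le\eta), \tag{3.3}$$
where $\tau_n=(d+2)\sum_{i\ge n}\lambda_i\to0$. Taking $x=0$, we see that $R=\lim\|x_n\|$ exists.

Choose $\delta\in(0,1)$ with $\delta\sup\|x_n\|\le\eta$, and take $x=\delta x_n$ in (3.3). For $k\ge n$,
$$\delta\|x_k+x_n\|\ge(1+\delta)\|x_k\|-\|x_k-\delta x_n\|\ge(1+\delta)\|x_k\|-(1-\delta)\|x_n\|-\tau_n.$$
Hence $\|x_k+x_n\|\to2R$ as $k\ge n\to\infty$. By uniform convexity, $\{x_n\}$ converges. Lemma 2.3, applied at its limit, shows that $\{g_n\}$ is bounded. □

We now define the algorithm. Choose $y_1=u_1$ and $z_1=v_1$ in $X$, put $t_1=1$, and for $n\ge1$ let
$$\begin{cases}\varepsilon_n=1/t_n,\qquad\theta_n=t_n^{-1/2},\\ f_n\in Fy_n-z_n,\qquad g_n\in Kz_n+y_n-w+\theta_nz_n,\\ \mu_n=h(f_n,\varepsilon_n),\qquad\xi_n=\mu_nh(g_n,\varepsilon_n),\qquad t_{n+1}=t_n+\xi_n,\\ u_{n+1}=y_n-\mu_nf_n,\qquad v_{n+1}=z_n-\xi_ng_n,\\ y_{n+1}=u_{n+1}+\gamma_n(u_{n+1}-u_n),\qquad z_{n+1}=v_{n+1}+\gamma_n(v_{n+1}-v_n).\end{cases}\tag{3.4}$$
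The inertial coefficient $\gamma_n\ge0$ is any number satisfying
$$\gamma_n\big(\|u_{n+1}-u_n\|+\|v_{n+1}-v_n\|\big)\le\xi_n\varepsilon_n .$$
Each iteration uses one value of $F$ and one value of $K$. No constant associated with $F$ or $K$ is needed.

**Theorem 3.2.** *Let $X$ be uniformly convex and uniformly smooth. Let $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$, where $D(F)=D(K)=X$, $\alpha>0$ and $\alpha\beta\ge\kappa(X)$. If (1.1) has a solution, then the sequences $\{u_n\}$ and $\{v_n\}$ of (3.4) converge strongly to points $u^*$ and $v^*$ with $v^*\in Fu^*$ and $w-u^*\in Kv^*$.*

*Proof.* Put $G=F^{-1}$, $B=K+G-w$ and $a=\min\{\alpha,1\}$. By Lemma 3.2, $B$ is $m$-accretive and has a zero.

Condition (3.2) holds for $(y_n,y_{n+1},f_n,\mu_n,\varepsilon_n)$ and for $(z_n,z_{n+1},g_n,\xi_n,\varepsilon_n)$. Moreover,
$$\xi_n\le\mu_n\varepsilon_n,\qquad\|z_{n+1}-z_n\|\le2\mu_n\varepsilon_n, \tag{3.5}$$
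and
$$g_n\in Bz_n+\theta_nz_n+(y_n-Gz_n). \tag{3.6}$$

**Step 1.** *The sequence $e_n=\|y_n-Gz_n\|$ is bounded.*

Since $z_n\in F(Gz_n)$, we have $\langle f_n,J(y_n-Gz_n)\rangle\ge ae_n^2$. By (3.5), $\|Gz_{n+1}-Gz_n\|\le2\mu_n\varepsilon_n/a$. Applying Lemma 3.4 with $\bar x=Gz_n$, and putting $C_0=5/a^2$, we get
$$e_{n+1}\le\max\{C_0\varepsilon_n,\ (1-a\mu_n)e_n+a\mu_nC_0\varepsilon_n\}. \tag{3.7}$$
Hence $e_n\le\max\{e_1,C_0\}$.

**Step 2.** *We have $t_n\to\infty$.*

Suppose instead that $\sum\xi_n<\infty$. Then $\inf\varepsilon_n>0$. Fix $b\in B0$. By (3.6),
$$\langle g_n,Jz_n\rangle\ge-(\|b\|+e_n)\|z_n\|.$$
Lemma 3.4 gives $\|z_{n+1}\|\le\max\{3,\|z_n\|+C\xi_n\}$ for a constant $C$. Thus $\{z_n\}$ is bounded, and so is $\{y_n\}$ by Step 1.

Lemma 3.5, applied to $K$, shows that $\{g_n\}$ is bounded. Hence $\inf h(g_n,\varepsilon_n)>0$, and therefore $\sum\mu_n<\infty$. Now Lemma 3.5, applied to $F$, shows that $\{f_n\}$ is bounded. But then $\inf\mu_n>0$, a contradiction.

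**Step 3.** *We have $e_n=O(\varepsilon_n)$.*

By (3.5) and Step 2, $t_{n+1}/t_n\le1+\mu_n\varepsilon_n^2\le1+a\mu_n/2$ for large $n$. For these $n$, (3.7) yields
$$t_{n+1}e_{n+1}\le\max\{2C_0,\ (1-a\mu_n/2)t_ne_n+2a\mu_nC_0\}\le\max\{t_ne_n,4C_0\}.$$

**Step 4.** *The sequences converge.*

Let $x_n=(I+\theta_n^{-1}B)^{-1}0$, so that $-\theta_nx_n\in Bx_n$. By Lemma 2.2, $x_n\to v^*\in B^{-1}0$. Accretivity of $B$ gives
$$\|x_{n+1}-x_n\|\le(1-\theta_{n+1}/\theta_n)\|x_{n+1}\|\le\xi_n\varepsilon_n\|x_{n+1}\|.$$

Put $d_n=\|z_n-x_n\|$. By (3.6), $\langle g_n,J(z_n-x_n)\rangle\ge\theta_nd_n^2-e_nd_n$. Lemma 3.4, Step 3 and the identity $\varepsilon_n=\theta_n^2$ give a constant $C$ such that
$$d_{n+1}\le\max\{C\theta_n^2,\ (1-\xi_n\theta_n)d_n+C\xi_n\theta_n^2\}.$$
For any $\eta>0$ and all large $n$, it follows that
$$(d_{n+1}-\eta)_+\le(1-\xi_n\theta_n)(d_n-\eta)_+ .$$
Since $\sum\xi_n\theta_n\ge\int_1^\infty t^{-1/2}\,dt=\infty$, we conclude that $d_n\to0$.

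Thus $z_n\to v^*$ and $y_n\to u^*:=Gv^*$. Finally, $\|y_{n+1}-u_{n+1}\|+\|z_{n+1}-v_{n+1}\|\le\varepsilon_n\to0$. □

*Remark 3.1.* The inequality $\alpha\beta\ge\kappa(X)$ was used only to make $K+F^{-1}$ accretive. It can be omitted for scalar equations such as (1.2).

Indeed, let $f$ be a Carathéodory function such that $f(y,r)-\alpha r$ is nondecreasing in $r$ for some $\alpha>0$. Suppose that its superposition operator $F$ maps $L_p(\Omega)$ into itself, where $1<p<\infty$. Then $F$ is continuous, so $F\in\mathcal A_\alpha$ by Martin's theorem that continuous, everywhere defined accretive maps are $m$-accretive [14]. The functions $u_1-u_2$ and $Fu_1-Fu_2$ have the same sign almost everywhere, so $F^{-1}$ is accretive. Hence the conclusion of Theorem 3.2 holds for every everywhere defined $m$-accretive $K$. The next theorem shows that this fails for systems of two equations when $p\neq2$.

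### 3.3. No method converges below the threshold

Let $Y=\ell_p$ or $L_p(\Omega)$. The space $X=Y\oplus_pY$ is linearly isometric to $Y$. We regard its elements as functions with values in $Z=\ell_p^2$.

**Theorem 3.3.** *Let $X$ be as above, where $1<p<\infty$, and let $\alpha,\beta\ge0$ satisfy $\alpha\beta<M_p^2$. There are a Lipschitz map $F\in\mathcal A_\alpha$, a bounded linear map $K\in\mathcal A_\beta$, a compact set $W\subset X$ and a number $R$ with the following property. For every method $\{S_n\}$, there is $w\in W$ such that (1.1) has exactly one solution $u$, this solution satisfies $\|u\|\le R$, and*
$$P\{\omega:\ S_n(w,\omega)\text{ converges weakly to }u\}=0.$$
*If $Y=L_p(\Omega)$, then $F$ can be taken to be the superposition operator of a piecewise linear map $f:\mathbb R^2\to\mathbb R^2$.*

*Proof.* We first embed an arbitrary Lipschitz equation into (1.1). We then construct equations whose solutions are the branches of a tree.

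**Step 1.** *Let $L:Y\to Y$ be bounded and linear, and let $\Phi:Y\to Y$ be Lipschitz. There are a Lipschitz $F\in\mathcal A_\alpha$, a bounded linear $K\in\mathcal A_\beta$, a bounded linear $E:Y\to X$ and $0\ne e\in Z$ such that, for every $y\in Y$, the solutions of $u+KFu=Ey$ are exactly the functions $u=xe$ with*
$$Lx+\Phi(x)=y. \tag{3.8}$$

By Lemma 3.1, $\kappa(Z)=M_p^2$. Apply Lemma 3.3 in $Z$, and let the resulting matrices act pointwise on $X$. The norms of $R_1$ and $R_2$ do not increase, so $F_0\in\mathcal A_{\alpha'}$ and $K_0\in\mathcal A_{\beta'}$ on $X$.

The $2\times2$ matrix $N=K_0^{-1}+F_0=K_0^{-1}(I+K_0F_0)$ has rank one. Choose $e$ spanning its kernel, a vector $b$ outside its range, and a linear functional $\ell$ on $Z$ with $\ell e=1$. For $\delta>0$, define
$$Fu=F_0u+\delta\,\Phi(\ell u)\,b,\qquad Vu=K_0^{-1}u+\delta\,L(\ell u)\,b.$$
For small $\delta$, the Lipschitz constant of $F-F_0$ is at most $\alpha'-\alpha$, the operator $V$ is invertible, and $K:=V^{-1}$ satisfies $\|K-K_0\|\le\beta'-\beta$. Thus $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$.

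Put $Ey=\delta K(yb)$. Applying $V$ transforms $u+KFu=Ey$ into
$$Nu+\delta\big(L(\ell u)+\Phi(\ell u)-y\big)b=0.$$
Since $b$ is outside the range of $N$, this holds if and only if both terms vanish. That is, $u=xe$ and $x=\ell u$ satisfies (3.8).

If $\Phi(x)=|x|$, then $F$ is the superposition operator of $f(r)=F_0r+\delta|\ell r|b$.

In the next two steps we choose $L$, $\Phi$ and a continuous map $T\mapsto y_T$ from $\mathcal T$ to $Y$ with the following property.

> (∗) The solutions of $Lx+\Phi(x)=y_T$ correspond bijectively to the branches of $T$, and they are bounded independently of $T$.

**Step 2.** *Construction for $Y=\ell_p$.*

Identify $Y$ with $\ell_p(\mathbb S)\oplus_p\ell_p(\mathbb S)$, and denote the unit vectors of $\ell_p(\mathbb S)$ by $\chi_s$. Fix positive summable numbers $\eta_s$, and put
$$a_T=\sum_{s\in T}\eta_s\chi_s,\qquad b_\sigma=\sum_{k\ge0}2^{-k}\chi_{\sigma|k},$$
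$$C=\{(a_T,b_\sigma):T\in\mathcal T,\ \sigma\text{ is a branch of }T\}.$$
The set $C$ is bounded. It is also closed. Indeed, if $(a_{T_n},b_{\sigma_n})\in C$ converges, then $T_n$ converges to a tree $T$, and $\sigma_n|k$ is eventually constant for each $k$. The resulting sequence $\sigma$ is a branch of $T$, and the limit is $(a_T,b_\sigma)$.

Property (∗) now holds with
$$L=0,\qquad\Phi(x_1,x_2)=\big(x_1,\ \operatorname{dist}((x_1,x_2),C)\,\chi_\emptyset\big),\qquad y_T=(a_T,0).$$

**Step 3.** *Construction for $Y=L_p(\Omega)$, with $\Phi(x)=|x|$.*

Since $L_p(\Omega)$ is lattice isometric to $L_p(0,1)$, we may take $\Omega=(0,1)$. For $\emptyset\ne s\in\mathbb S$, let $|s|$ be its length and let $s^-$ be $s$ with its last term removed. Partition $(0,1)$, up to a null set, into nondegenerate intervals
$$D,\qquad P_k\ \ (k\ge1),\qquad Q_{s,i}\ \ (s\ne\emptyset,\ i=1,2,3),$$
with $|P_k|=2^{-k-1}$ and $\sum_{s,i}2^{|s|}|Q_{s,i}|<\infty$.

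Enumerate the Walsh functions of $P_k$ as $\{\phi_s:|s|=k\}$. They take the values $\pm1$ and form an orthonormal basis of $L_2(P_k)$ with normalized measure. Put
$$c_s(x)=\frac1{|P_k|}\int_{P_k}x\phi_s\quad(|s|=k\ge1),\qquad c_\emptyset(x)=1,$$
and define
$$H_Tx=\begin{cases}x&\text{on each }P_k,\\ 2c_s(x)-1&\text{on }Q_{s,1},\\ 2\big(c_{s^-}(x)-c_s(x)\big)-1&\text{on }Q_{s,2},\\ 2\big(\mathbf 1_T(s)-c_s(x)\big)-1&\text{on }Q_{s,3},\\ 0&\text{on }D.\end{cases}$$
For $s\neq\emptyset$ we have $|c_s(x)|^p\le2^{|s|+1}\|x\|^p$. Hence $H_Tx=Hx+h_T$, where $H$ is a bounded linear operator independent of $T$. Also $|h_T|\le1$, and $T\mapsto h_T$ is continuous by dominated convergence.

Let $U$ be a linear isometry of $L_p(0,1)$ into the subspace of functions supported in $D$. Put
$$L=-2U(I-H),\qquad y_T=\mathbf 1_{(0,1)\setminus D}-2Uh_T.$$
Equation (3.8), with $y=y_T$, becomes
$$|x|=\mathbf 1_{(0,1)\setminus D}+2U(x-H_Tx). \tag{3.9}$$
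Taking norms on $D$ gives $\|x\mathbf 1_D\|=2\|x-H_Tx\|\ge2\|x\mathbf 1_D\|$, so these norms vanish. Therefore (3.9) is equivalent to
$$x=H_Tx\quad\text{and}\quad|x|=1\text{ a.e. outside }D. \tag{3.10}$$

Suppose that (3.10) holds. The values of $x$ on the intervals $Q_{s,i}$ show that
$$c_s(x),\quad c_{s^-}(x)-c_s(x),\quad\mathbf 1_T(s)-c_s(x)\ \in\{0,1\}\qquad(s\ne\emptyset). \tag{3.11}$$
Since $|x|=1$ on $P_k$, Parseval's identity gives $\sum_{|s|=k}c_s(x)^2=1$. Thus exactly one $s_k$ of length $k$ has $c_{s_k}(x)=1$, and $x=\phi_{s_k}$ on $P_k$. By (3.11), $s_k\in T$ and $s_k^-=s_{k-1}$, where $s_0=\emptyset$. So the $s_k$ are the initial segments of a branch of $T$. This branch determines $x$, because $H_Tx$ depends only on the restriction of $x$ to $\bigcup P_k$.

Conversely, let $\sigma$ be a branch of $T$. Put $x=\phi_{\sigma|k}$ on $P_k$, and extend $x$ by the formula for $H_Tx$. Then (3.11) holds, and hence so does (3.10). All solutions satisfy $\|x\|\le1$. This proves (∗).

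**Step 4.** *Conclusion.*

Apply Step 1 to the pair $L,\Phi$ just constructed. Put $w_T=Ey_T$ and $W=\{w_T:T\in\mathcal T\}$. The set $W$ is compact. The solutions of $u+KFu=w_T$ are uniformly bounded and correspond bijectively to the branches of $T$.

Let $\{S_n\}$ be a method. Since $X$ is separable and reflexive, a sequence in $X$ converges weakly if and only if it is bounded and converges on a fixed countable dense subset of $X^*$. Hence the set of $(T,\omega)$ for which $S_n(w_T,\omega)$ converges weakly is measurable. On this set the weak limit is weakly measurable, and therefore measurable by separability. As $I+KF$ is continuous, the set
$$\mathcal G=\{(T,\omega):S_n(w_T,\omega)\text{ converges weakly to a solution of }u+KFu=w_T\}$$
is measurable. By Fubini's theorem,
$$\mathcal B=\big\{T:\ P\{\omega:(T,\omega)\in\mathcal G\}>0\big\}$$
is a Borel set.

Every tree in $\mathcal B$ has a branch. By Lemma 2.5, some tree $T$ with exactly one branch lies outside $\mathcal B$. The point $w=w_T$ has the required properties. □

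*Proof of Theorem 1.1.* Since $p\ne2$, we have $M_p>0$, so (a) forces $\alpha>0$. Thus (a) implies (b), by Lemma 3.1 and Theorem 3.2.

If $F$ and $K$ are Lipschitz, $u_1=v_1=0$ and $\gamma_n=0$, then each iterate $u_n$ of (3.4) is a continuous function of $w$. Thus (b) implies (c).

Finally, (c) implies (a) by Theorem 3.3. □

*Remark 3.2.* Many convergence theorems require a parameter to be sufficiently small, in a way that depends on the unknown solution. Theorem 3.3 excludes these too. Any countable family of methods becomes a single method if one member is selected at random, each with positive probability. There is then one $w$ for which all members fail.

## 4. Examples

The following two examples show the effect of the threshold in finite dimensions.

*Example 4.1.* For $p=4$, the substitution $z=t^{-1}-t$ gives $M_4=\max_{z\ge0}z/(z^2+2)$, so $M_4^2=1/8$. On $\ell_4^2$, for $\tau>0$, let
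$$F=\tau\begin{pmatrix}9&9\\0&2\end{pmatrix},\qquad K=\tau\begin{pmatrix}2&0\\-9&9\end{pmatrix}.$$
Young's inequality $|r^3s|\le\frac78r^4+\frac16s^4$ shows that both maps are accretive with constant $\tau/2$. Also,
$$\det(I+KF)=(1-9\tau^2)(1-36\tau^2).$$
For $\tau=1/3$, existence and uniqueness both fail.

For $\tau=1/4$, the equation $u+KFu=0$ has only the solution $0$. The coupled matrix $\left(\begin{smallmatrix}F&-I\\I&K\end{smallmatrix}\right)$ has determinant $\det(I+KF)<0$, and hence has an eigenvalue $-\eta<0$. Along a corresponding eigenvector, Algorithm (1.3) reads
$$a_{n+1}=\big(1+\xi_n(\eta-\theta_n)\big)\big(a_n+\gamma_n(a_n-a_{n-1})\big).$$
Suppose that $\xi_n,\theta_n,\gamma_n\in(0,1)$, $\theta_n\to0$ and $\sum\xi_n=\infty$, as is the case in [16]. Choose $n_0$ with $\theta_n\le\eta/2$ for $n\ge n_0$. The recursion is invertible, so some initial values give $a_{n_0-1}=a_{n_0}=1$. From then on, $a_n$ increases to infinity. Thus (1.3) can diverge for a uniquely solvable equation with strongly accretive linear maps in a normed plane.

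*Example 4.2.* Let $\alpha\beta<M_p^2$, $Y=\ell_p^n$ and $X=\ell_p^{2n}$. By comparison of volumes, the ball of radius $4$ in $Y$ contains $2^n$ points $c$ with mutual distances at least $2$. Fix a unit vector $y_0\in Y$. Step 1 of the proof of Theorem 3.3 applies unchanged to
$$L=0,\qquad\Phi_c(x)=\min\{\|x-c\|,1\}\,y_0 .$$
It gives $K=K_0$ and maps $F_c$, with $\delta$ and the Lipschitz bounds independent of $n$ and $c$. The unique solution of $u+KF_cu=0$ is $ce$.

Consider a deterministic algorithm which knows $K$, evaluates $F_c$ at no more than $2^n-2$ points, and returns a point $\hat u$. Answer each query $u$ by $F_0u+\delta y_0b$. This answer is correct unless $\|\ell u-c\|<1$, and for each $u$ that inequality holds for at most one $c$. Hence, for some $c$, all the answers are correct and $\|\ell\hat u-c\|\ge1$. For this $c$, we have $\|\hat u-ce\|\ge1/\|\ell\|$.

So, below the threshold, a fixed accuracy requires exponentially many evaluations. Strictly above it, Theorem 3.1(ii) gives a geometric rate independent of the dimension.

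## 5. Conclusion

In $\ell_p$ and $L_p(\Omega)$, $1<p<\infty$, $p\ne2$, the solvable Hammerstein equations with everywhere defined maps $F\in\mathcal A_\alpha$ and $K\in\mathcal A_\beta$ can all be solved by one explicit algorithm when $\alpha\beta\ge M_p^2$. When $\alpha\beta<M_p^2$, a single pair of maps defeats every measurable method. In particular, the Hilbert space convergence theorems have no extension to all accretive maps in these spaces.

The threshold for unique solvability in Theorem 3.1 holds in every Banach space, but we have proved the impossibility theorem only in $\ell_p$ and $L_p(\Omega)$. The operator $K$ in that theorem is invertible, so the theorem makes no assertion about compact integral operators. Algorithm (3.4) permits inertia, but we do not claim that inertia improves its speed.
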